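\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{An elementary proof of the limit theorems\\ for sequential MCMC methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sequential Markov chain Monte Carlo (MCMC) methods are particle filters in
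which each generation of particles is a run of a Markov chain whose kernel
depends on the preceding generation. Finke, Doucet and Johansen used martingale
approximations to obtain an $\mathbb{L}_r$-inequality, a strong law of large
numbers and a central limit theorem for these methods. We derive all three
results, under the same assumptions, from one estimate of a Laplace transform.
The proof of this estimate is a second-order Taylor expansion. We also prove
the accompanying time-uniform bounds for Markov mutation kernels, and show by
an example that these bounds are false for general path-dependent mutations.
\end{abstract}

\section{Introduction}

A particle filter (PF) approximates a sequence of distributions by successive
generations of $N$ conditionally independent particles. Sequential MCMC
methods, or MCMC-PFs, go back to \citet{berzuini} and replace the independent
draws by $N$ steps of a Markov chain. Their $\mathbb{L}_r$-inequality, strong
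law of large numbers (SLLN) and central limit theorem (CLT) are due to
\citet{fdj}, who build on \citet{bercu} and \citet{delmoral}. The difficulty is
that the kernel of each chain is random and changes with $N$, so the CLT for a
fixed Markov chain does not apply. We know of no other proof of these results.
The closest related theory is that of waste-free sequential Monte Carlo
\citep{dau,lefay}, in which the kernels analysed do not depend on the earlier
particles.

This work gives a shorter, self-contained proof. We show that the log-Laplace
transform of a normalised Markov chain sum is within $c/\sqrt{N}$ of its
Gaussian value, where $c$ depends on the kernel only through a mixing constant
and does not depend on the initial distribution (Lemma~\ref{lem:laplace}). The
estimate can therefore be applied conditionally to each generation. It bounds
all moments of the errors, and it reduces the CLT to the convergence of one
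variance per time step. No coupling, martingale theory or spectral theory is
needed.

The ideas that we combine are classical. The study of Markov chain sums through
the leading eigenfunction of a tilted kernel is due to \citet{nagaev}. We use
only a second-order truncation of this eigenfunction, as in the perturbed test
function method of \citet{psv}. \citet{glynn} obtain exponential bounds from
the Poisson equation. Conditioning a transform on successive generations is a
standard route to CLTs for PFs \citep{chopin,beskos}. The two error
decompositions and the stability argument follow \citet{guionnet} and
\citet{delmoral}, and the resolvent identity in Lemma~\ref{lem:variance} is of
the type found in \citet{schweitzer} and \citet{bercu}. All these steps are
proved below.

Our statements differ from those of \citet{fdj} in one respect. Their
time-uniform bounds are stated for mutation kernels that may depend on the
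whole path, and in that generality they are false (Example~\ref{ex:counter}).
We prove them for Markov mutations. The fixed-time results need no such
restriction.

\section{MCMC-PFs}

\subsection{Notation}

For a measurable space $H$, let $\B(H)$ be the space of bounded measurable real
functions, with supremum norm $\|\cdot\|$ and unit function $\one$. Put
$\osc(f):=\sup f-\inf f$. Measures and kernels act by
$\mu(f):=\int f\,d\mu$ and $Kf(x):=\int K(x,dz)f(z)$. Covariance and variance
under $\mu$ are written $\cov_\mu$ and $\var_\mu$. For a random variable $X$,
put $\|X\|_r:=\E[|X|^r]^{1/r}$.

\subsection{Path-space Feynman--Kac model}

Let $E$ be a measurable space, and write $\x_n=(x_1,\dots,x_n)$ for the points
of $\bE_n:=E^n$. The model consists of a distribution $\eta_1$ on $E$, mutation
kernels $M_{n+1}$ from $\bE_n$ to $E$, and measurable potentials
$G_n\colon\bE_n\to(0,1]$. Define
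\[
 Q_{n+1}f(\x_n):=G_n(\x_n)\int M_{n+1}(\x_n,dx_{n+1})\,f(\x_n,x_{n+1}),
 \qquad Q_{p,n}:=Q_{p+1}\cdots Q_n,
\]
with $Q_{n,n}$ the identity. Then $\|Q_{p,n}f\|\le\|f\|$. The objects to be
approximated are
\[
 \gamma_n:=\eta_1Q_{1,n},\qquad \Z_n:=\gamma_n(\one)>0,\qquad
 \eta_n:=\gamma_n/\Z_n .
\]
We also set
\[
 \bar Q_{p,n}:=\frac{Q_{p,n}}{\eta_p(Q_{p,n}\one)}=\frac{\Z_p}{\Z_n}Q_{p,n},
 \qquad
 \Phi_n^\mu(f):=\frac{\mu(Q_nf)}{\mu(G_{n-1})},
\]
where $\mu$ is a probability measure on $\bE_{n-1}$. Thus
$\eta_n=\Phi_n^{\eta_{n-1}}$. At time $1$ the index $\mu$ is void and
$\Phi_1^\mu:=\eta_1$.

\subsection{Generic MCMC-PF algorithm}

For each $n$ and $\mu$, let $K_n^\mu$ be a $\Phi_n^\mu$-invariant Markov kernel
on $\bE_n$, and let $\kappa_n^\mu$ be an arbitrary distribution on $\bE_n$. On
objects indexed by $\mu$, the superscript $N$ stands for $\mu=\eta_{n-1}^N$,
and an omitted superscript stands for $\mu=\eta_{n-1}$.

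\begin{algorithm}[generic MCMC-PF]
For $n=1,2,\dots$, draw $\xi_n^1\sim\kappa_n^N$ and then
$\xi_n^i\sim K_n^N(\xi_n^{i-1},\cdot)$ for $i=2,\dots,N$. Put
$\eta_n^N:=N^{-1}\sum_{i=1}^N\delta_{\xi_n^i}$.
\end{algorithm}

The estimates of $\Z_n$ and $\gamma_n$ are
$\Z_n^N:=\prod_{p<n}\eta_p^N(G_p)\in(0,1]$ and $\gamma_n^N:=\Z_n^N\eta_n^N$.

\section{Main Results}

Propositions~\ref{prop:lr}--\ref{prop:clt} correspond to Propositions~1--3 of
\citet{fdj}.

\subsection{Assumptions}

The two conditions on the MCMC kernels are those of \citet{fdj}.

\begin{itemize}
\item[\textbf{(A1)}] For each $n$ there are $i_n\in\mathbb{N}$ and
$\varepsilon_n(K)\in(0,1]$ such that, for all $\mu$, $\x_n$ and $\z_n$,
\[
 (K_n^\mu)^{i_n}(\x_n,\cdot)\ge\varepsilon_n(K)\,(K_n^\mu)^{i_n}(\z_n,\cdot).
\]
\item[\textbf{(A2)}] For each $n>1$ there are $\bar\Gamma_n<\infty$ and finite
measures $\Gamma_n^\mu(f,\cdot)$ on $\B(\bE_{n-1})$ such that, for all $\mu$,
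$\nu$ and $f\in\B(\bE_n)$,
\[
 \|[K_n^\mu-K_n^\nu]f\|\le\int|[\mu-\nu](\varphi)|\,\Gamma_n^\mu(f,d\varphi),
 \qquad
 \int\|\varphi\|\,\Gamma_n^\mu(f,d\varphi)\le\bar\Gamma_n\|f\|.
\]
\end{itemize}
We adopt the usual measurability conventions. The kernels and initial laws
depend measurably on the particles, and the first integrand in (A2) is jointly
measurable in $\varphi$ and the particles when $\nu=\eta_{n-1}^N$.

The next conditions are used only for the time-uniform bounds.

\begin{itemize}
\item[\textbf{(B1)}] $\sup_n i_n<\infty$ and $\inf_n\varepsilon_n(K)>0$.
\item[\textbf{(B2)}] Let $\E_{\x_n}$ denote expectation for the process $(X_q)$
that extends the path $\x_n$ using $M_{n+1},M_{n+2},\dots$. There are
$m\in\mathbb{N}$ and $\varepsilon(M)\in(0,1]$ such that, for all $n$, $\x_n$,
$\z_n$ and non-negative $\varphi\in\B(E)$,
\[
 \E_{\x_n}[\varphi(X_{n+m})]\ge\varepsilon(M)\,\E_{\z_n}[\varphi(X_{n+m})].
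\]
\item[\textbf{(B3)}] There are $l\in\mathbb{N}$ and $\varepsilon(G)\in(0,1]$
such that each $G_n$ depends only on $x_{(n-l)\vee1},\dots,x_n$ and satisfies
$G_n(\x_n)\ge\varepsilon(G)G_n(\z_n)$ for all $\x_n,\z_n$.
\item[\textbf{(B4)}] Each $M_{n+1}(\x_n,\cdot)$ depends on $\x_n$ only through
$x_n$.
\end{itemize}
Conditions (B1)--(B3) come from \citet{fdj}. Condition (B4) is the correction
mentioned in the introduction. It holds for the bootstrap and fully-adapted
flows treated in that paper. We write $\B^\star(\bE_n)$ for the functions in
$\B(\bE_n)$ that depend only on $x_n$.

\subsection{Strong law of large numbers}

The SLLN rests on the following bound, which is proved in
Appendix~\ref{app:proofs}.

\begin{proposition}[$\mathbb{L}_r$-inequality]\label{prop:lr}
Assume (A1). For each $n$ there is $a_n<\infty$ such that, for all $r\ge1$,
$N\ge1$ and $f\in\B(\bE_n)$,
\[
 \bigl\|[\eta_n^N-\eta_n](f)\bigr\|_r\le\frac{a_n\,r}{\sqrt N}\,\|f\|.
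\]
If (B1)--(B4) also hold, then for $f\in\B^\star(\bE_n)$ one may replace $a_n$
by a constant $a$ that does not depend on $n$.
\end{proposition}

\begin{proposition}[strong law of large numbers]\label{prop:slln}
Assume (A1). For all $n,d\ge1$ and $f\in\B(\bE_n)^d$, we have
$\eta_n^N(f)\to\eta_n(f)$ and $\gamma_n^N(f)\to\gamma_n(f)$ almost surely as
$N\to\infty$.
\end{proposition}

\begin{proof}
Work componentwise. By Proposition~\ref{prop:lr}, the series
$\sum_N|[\eta_n^N-\eta_n](f)|^4$ has finite mean, so its terms tend to zero
almost surely. The second claim follows because
$\gamma_n^N(f)=\eta_n^N(f)\prod_{p<n}\eta_p^N(G_p)$ and
$\Z_n=\prod_{p<n}\eta_p(G_p)$.
\end{proof}

\subsection{Central limit theorem}

Under (A1) the resolvent
\[
 T_n^\mu f:=\sum_{j\ge0}\bigl[(K_n^\mu)^jf-\Phi_n^\mu(f)\bigr]
\]
converges uniformly (Appendix~\ref{app:resolvent}). Put
\[
 C_n^\mu(f,f'):=K_n^\mu(T_n^\mu f\cdot T_n^\mu f')
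   -(K_n^\mu T_n^\mu f)(K_n^\mu T_n^\mu f').
\]
Let $V_1,V_2,\dots$ be independent centred Gaussian fields with covariances
$\E[V_p(f)V_p(f')]=\eta_p(C_p(f,f'))$. For $f=(f^u)_{u\le d}\in\B(\bE_n)^d$,
let $\Sigma_n(f)$ be the matrix with entries
\[
 \Sigma_n(f^u,f^v):=\sum_{p=1}^n
   \eta_p\bigl(C_p(\bar Q_{p,n}f^u,\bar Q_{p,n}f^v)\bigr).
\]
The next result is also proved in Appendix~\ref{app:proofs}.

\begin{proposition}[central limit theorem]\label{prop:clt}
Assume (A1) and (A2). Let $n,d\ge1$, $f\in\B(\bE_n)^d$ and
$\bar f:=f-\eta_n(f)$. As $N\to\infty$, in distribution,
\begin{align}
 \frac{\sqrt N}{\Z_n}[\gamma_n^N-\gamma_n](f)
  &\to\sum_{p=1}^nV_p(\bar Q_{p,n}f)\sim\mathrm{N}(0,\Sigma_n(f)),
  \label{eq:clt1}\\
 \sqrt N[\eta_n^N-\eta_n](f)
  &\to\sum_{p=1}^nV_p(\bar Q_{p,n}\bar f)\sim\mathrm{N}(0,\Sigma_n(\bar f)).
  \label{eq:clt2}
\end{align}
If (B1)--(B4) also hold, then $|\Sigma_n(\bar f^u,\bar f^v)|\le4a^2$ for all
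$n$ and all $f^u,f^v\in\B^\star(\bE_n)$ of norm at most $1$, with $a$ as in
Proposition~\ref{prop:lr}.
\end{proposition}

\section{Comparison with the original analysis}

\subsection{Structure of the proofs}

\citet{fdj} compare each chain with an auxiliary stationary chain and split the
local error into a martingale and two remainders. They obtain moments from the
Burkholder--Davis--Gundy inequality. For the CLT they merge the martingales
into a triangular array, prove convergence of its bracket using the
perturbation bounds of \citet{bercu} for the functions $C_n^\mu$, and apply the
CLT for martingale arrays.

Here Lemma~\ref{lem:laplace} takes the place of the auxiliary chain, both
remainders and both martingale theorems. Its exponent already contains the
number $\Phi_n^\mu(C_n^\mu(f,f))$, so no average of $C_n^\mu$ along the chain
has to be controlled. Condition (A2) is applied to a single deterministic
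function per time step, and the time-uniform variance bound follows directly
from the time-uniform $\mathbb{L}_2$-bound.

Apart from textbook facts such as Slutsky's lemma and the Cram\'er--Wold device,
we quote only the continuity theorem of \citet{curtiss}, in this form: if
$\E[e^{tS^N}]\to e^{t^2\sigma^2/2}$ for every real $t$, then $S^N$ converges in
distribution to $\mathrm{N}(0,\sigma^2)$.

\subsection{Path-dependent mutations}

Condition (B2) concerns a single future coordinate. Without (B4), information
can survive for ever in a pair of coordinates. The time-uniform parts of
Propositions~\ref{prop:lr} and \ref{prop:clt} can then fail even for a standard
PF.

\begin{example}[a conserved sign]\label{ex:counter}
Let $E=\{-1,1\}^2$ and write $x_n=(y_n,w_n)$. Put $y_0:=1$ and
$\theta_n:=y_{n-1}w_n$. Let $\eta_1$ be uniform. Let $M_{n+1}$ draw $y_{n+1}$
uniformly and set $w_{n+1}=\theta_ny_n$, so that $\theta_{n+1}=\theta_n$. Take
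$G_n=(2+y_n)/3$ and $K_n^\mu(\x_n,\cdot)=\kappa_n^\mu=\Phi_n^\mu$.

Conditions (A1), (B1) and (B3) are immediate. Condition (B2) holds with $m=2$
and $\varepsilon(M)=1$, since $x_{n+2}=(y_{n+2},\theta_ny_{n+1})$ is uniform
whatever $\x_n$ is. For (A2), put $\varphi:=Q_nf-\Phi_n^\mu(f)G_{n-1}$. Then
$[\Phi_n^\mu-\Phi_n^\nu](f)=[\mu-\nu](\varphi)/\nu(G_{n-1})$, so we may take
$\Gamma_n^\mu(f,\cdot)=3\delta_\varphi$ and $\bar\Gamma_n=6$.

Let $n\ge3$ and $f(\x_n):=w_n=\theta_ny_{n-1}$. For a uniform sign $y$, the
variables $(2+y)/3$ and $y(2+y)/3$ have means $2/3$ and $1/3$. Hence, for
$p\le n-2$,
\[
 \bar Q_{p,n}f=\frac{G_p\,\theta_p\,(2/3)^{n-p-2}/3}{(2/3)^{n-p}}
  =\frac{(2+y_p)\,\theta_p}{4}.
\]
Under $\eta_p$ the pair $(y_p,\theta_p)$ is uniform, so this function has mean
$0$ and variance $5/16$. In particular $\eta_n(f)=0$. For these kernels
$\eta_p(C_p(h,h))=\var_{\eta_p}[h]$, and therefore
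\[
 \Sigma_n(\bar f,\bar f)\ge\tfrac{5}{16}(n-2)\to\infty .
\]
By \eqref{eq:fatou} below, there is no time-uniform $\mathbb{L}_2$-bound
either.
\end{example}

The step of \citet{fdj} that fails in this example is their stability estimate
(their Lemma~1). Our proof uses (B2)--(B4) only through the analogous
Lemma~\ref{lem:stability}. It therefore also gives the time-uniform bounds for
every path-dependent model in which their stability estimate is valid; see
\eqref{eq:general}.

\section{Conclusion}

The moment bounds, the SLLN and the CLT for MCMC-PFs all follow from a Laplace
transform estimate that is uniform over kernels and initial laws. With the
usual stability argument, the same estimate gives time-uniform bounds. That
argument needs the mutations to forget their past, which (B2) guarantees for
Markov mutations but not in general.

\appendix

\section{Laplace transform estimate}

\subsection{Resolvent and variance}\label{app:resolvent}

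We first record Doeblin's contraction argument.

\begin{lemma}\label{lem:doeblin}
Let $R$ be a Markov kernel, and let $\W$ be a linear space of bounded
measurable functions that contains $\one$. Suppose that
$R\varphi(x)\ge\varepsilon R\varphi(z)$ for all $x,z$ and all non-negative
$\varphi\in\W$. Then $\osc(R\varphi)\le(1-\varepsilon)\osc(\varphi)$ for all
$\varphi\in\W$.
\end{lemma}

\begin{proof}
Apply the hypothesis to $\varphi-\inf\varphi$ at $(x,z)$ and to
$\sup\varphi-\varphi$ at $(y,z)$. The sum of the two inequalities is
$\osc(\varphi)-[R\varphi(y)-R\varphi(x)]\ge\varepsilon\osc(\varphi)$.
\end{proof}

Assume (A1) from now on. In this subsection and the next, fix $n$ and $\mu$,
and write $K,\pi,T,C$ for $K_n^\mu,\Phi_n^\mu,T_n^\mu,C_n^\mu$. Let $\tau$ be
any number with $\tau\ge\tau_n:=2i_n/\varepsilon_n(K)$. Since $\pi K^j=\pi$,
Lemma~\ref{lem:doeblin} gives
\[
 \|K^jf-\pi(f)\|\le\osc(K^jf)
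  \le2\|f\|\,(1-\varepsilon_n(K))^{\lfloor j/i_n\rfloor}.
\]
So the series defining $T$ converges uniformly, and
\begin{equation}\label{eq:poisson}
 \|Tf\|\le\tau\|f\|,\qquad T\one=0,\qquad Tf-KTf=T(f-Kf)=f-\pi(f).
\end{equation}
Define $\sigma(f)^2=\sigma_n^\mu(f)^2:=\pi(C(f,f))=\pi((Tf)^2-(KTf)^2)$. With
$f_0:=f-\pi(f)$ we have $Tf=f_0+KTf$, and hence
\begin{equation}\label{eq:sigma}
 \sigma(f)^2=\pi(f_0^2+2f_0\,KTf)=2\cov_\pi[f,Tf]-\var_\pi[f].
\end{equation}
In particular, $0\le\sigma(f)^2\le4\tau\|f\|^2$.

\subsection{A single chain}

\begin{lemma}\label{lem:laplace}
Let $(\xi^i)_{i\ge1}$ be a Markov chain with kernel $K$ and any initial law
$\kappa$, and let $\|f\|\le B$. There is a constant $c(\tau,B)$, depending on
nothing else, such that for all $N\ge1$,
\[
 \biggl|\log\E\exp\Bigl(\frac1{\sqrt N}\sum_{i=1}^N[f(\xi^i)-\pi(f)]\Bigr)
  -\frac{\sigma(f)^2}{2}\biggr|\le\frac{c(\tau,B)}{\sqrt N}.
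\]
\end{lemma}

\begin{proof}
Put $s:=N^{-1/2}$, $\lambda:=\sigma(f)^2/2$ and
$L\varphi:=e^{sf_0}K\varphi$. By the Markov property, the expectation in the
statement equals $\kappa(L^N\one)$. All constants in this proof, including
those in the supremum-norm bounds $O(\cdot)$, depend only on $(\tau,B)$.

We construct an approximate eigenfunction of $L$. Let
\[
 g_1:=Tf,\qquad q:=\tfrac12f_0^2+f_0Kg_1,\qquad g_2:=Tq,\qquad
 \psi:=\one+sg_1+s^2g_2 .
\]
The functions $g_1,q,g_2$ are $O(1)$, and $\pi(q)=\lambda$ by \eqref{eq:sigma}.
So \eqref{eq:poisson} gives $f_0+Kg_1=g_1$ and $q+Kg_2=g_2+\lambda$. Therefore
\begin{align*}
 L\psi&=(1+sf_0+\tfrac12s^2f_0^2)(1+sKg_1+s^2Kg_2)+O(s^3)\\
  &=1+sg_1+s^2(g_2+\lambda)+O(s^3)\\
  &=e^{\lambda s^2}\psi+O(s^3).
\end{align*}
Since $\psi=1+O(s)$, there are $N_0$ and $c_0$ such that, for $N\ge N_0$,
\[
 e^{-c_0s}\le\psi\le e^{c_0s},\qquad
 e^{\lambda s^2-c_0s^3}\psi\le L\psi\le e^{\lambda s^2+c_0s^3}\psi .
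\]
The operator $L$ is linear and preserves order, so the second pair of
inequalities can be iterated $N$ times. As $Ns^2=1$, we obtain
\[
 L^N\one\le e^{c_0s}L^N\psi\le e^{\lambda+2c_0s}\psi\le e^{\lambda+3c_0s},
\]
and in the same way $L^N\one\ge e^{\lambda-3c_0s}$. Integrating against
$\kappa$ proves the claim for $N\ge N_0$. For $N<N_0$, the left-hand side of
the claim is at most $2B\sqrt{N_0}+2\tau B^2$, so it suffices to enlarge the
constant.
\end{proof}

\subsection{Local errors}

Let $\F_p^N$ be the $\sigma$-algebra generated by the particles up to time $p$,
with $\F_0^N$ trivial. The local error at time $p$ is
\[
 V_p^N:=\sqrt N\,[\eta_p^N-\Phi_p^N].
\]
Given $\F_{p-1}^N$, the particles at time $p$ form a Markov chain with kernel
$K_p^N$. Let $h$ be a test function, possibly depending on the particles before
time $p$, with $\|h\|\le B$ for a deterministic $B$. For any $\tau\ge\tau_p$,
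Lemma~\ref{lem:laplace} gives
\begin{equation}\label{eq:cond}
 \Bigl|\log\E\bigl[e^{V_p^N(h)}\,\big|\,\F_{p-1}^N\bigr]
  -\tfrac12\sigma_p^N(h)^2\Bigr|\le\frac{c(\tau,B)}{\sqrt N}.
\end{equation}
Apply this to $\pm h/B$ and use $|v|^r\le r^r(e^v+e^{-v})$. For all $r\ge1$,
this yields
\begin{equation}\label{eq:moment}
 \|V_p^N(h)\|_r\le r\,\omega(\tau)\,B,\qquad
 \omega(\tau):=2e^{2\tau+c(\tau,1)}.
\end{equation}

The local errors determine the global error. Indeed,
$\gamma_{p-1}^NQ_p=\Z_p^N\Phi_p^N$ for $p>1$, and $\gamma_1=\Z_1^N\Phi_1^N$.
Telescoping the sequence
$\gamma_n,\gamma_1^NQ_{1,n},\dots,\gamma_n^NQ_{n,n}$ therefore gives
\begin{equation}\label{eq:linear}
 \sqrt N\,[\gamma_n^N-\gamma_n](f)=\sum_{p=1}^n\Z_p^N\,V_p^N(Q_{p,n}f).
\end{equation}
For $\bar f=f-\eta_n(f)$ we have $\gamma_n(\bar f)=0$, and so
\begin{equation}\label{eq:ratio}
 \Z_n^N\,[\eta_n^N-\eta_n](f)=[\gamma_n^N-\gamma_n](\bar f).
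\end{equation}

\section{Convergence proofs}\label{app:proofs}

\subsection{Auxiliary result for the time-uniform bounds}

For $p\le n$, put
\[
 \rho_{p,n}:=\frac{\sup Q_{p,n}\one}{\inf Q_{p,n}\one},\qquad
 P_{p,n}f:=\frac{Q_{p,n}f}{Q_{p,n}\one}.
\]

\begin{lemma}\label{lem:stability}
Assume (B2)--(B4), and put $k:=m+l$ and
$\delta:=\varepsilon(M)\varepsilon(G)^k$. For all $p\le n$ and
$f\in\B^\star(\bE_n)$,
\[
 \rho_{p,n}\le1/\delta,\qquad
 \osc(P_{p,n}f)\le2\|f\|\,(1-\delta^2)^{\lfloor(n-p)/k\rfloor}.
\]
\end{lemma}

\begin{proof}
By (B3), $\varepsilon(G)\|G_q\|\le G_q\le\|G_q\|$ for every $q$. Together with
$\|P_{p,n}f\|\le\|f\|$, this settles the case $n-p<k$. Now let $n-p\ge k$.

Let $\W_q\subseteq\B(\bE_q)$ consist of the functions of
$x_{(q-l)\vee1},\dots,x_q$. By (B3) and (B4), $Q_{q+1}$ maps $\W_{q+1}$ into
$\W_q$. Hence $h:=Q_{p+k,n}\one$ and $P_{p+k,n}f$ belong to $\W_{p+k}$.

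A non-negative $\varphi\in\W_{p+k}$ depends only on $x_{p+m},\dots,x_{p+k}$. By
(B4), its conditional mean given the path up to time $p+m$ is a function of
$x_{p+m}$ alone. So (B2) gives
$\E_{\x_p}[\varphi]\ge\varepsilon(M)\E_{\z_p}[\varphi]$. Inserting the $k$
potentials $G_p,\dots,G_{p+k-1}$ costs at most a factor $\varepsilon(G)^k$, so
\begin{equation}\label{eq:compare}
 Q_{p,p+k}\varphi(\x_p)\ge\delta\,Q_{p,p+k}\varphi(\z_p)
 \qquad\text{for all }\x_p,\z_p .
\end{equation}
Taking $\varphi=h$ proves $\rho_{p,n}\le1/\delta$.

Next consider the Markov kernel
$R\varphi:=Q_{p,p+k}(h\varphi)/Q_{p,p+k}h$, for which
$P_{p,n}f=R(P_{p+k,n}f)$. Applying \eqref{eq:compare} to its numerator and
denominator shows that Lemma~\ref{lem:doeblin} applies with $\W=\W_{p+k}$ and
$\varepsilon=\delta^2$. Thus
$\osc(P_{p,n}f)\le(1-\delta^2)\osc(P_{p+k,n}f)$, and the second bound follows
by induction.
\end{proof}

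\subsection{The $\mathbb{L}_r$-inequality}

\begin{proof}[Proof of Proposition~\ref{prop:lr}]
Put $\Omega_n:=\sum_{p\le n}\omega(\tau_p)$. Since $\Z_p^N\le1$, equations
\eqref{eq:moment} and \eqref{eq:linear} give
$\|[\gamma_n^N-\gamma_n](f)\|_r\le r\Omega_n\|f\|/\sqrt N$. By
\eqref{eq:ratio},
\[
 \Z_n[\eta_n^N-\eta_n](f)
  =[\gamma_n^N-\gamma_n](\bar f)-\eta_n^N(\bar f)\,[\gamma_n^N-\gamma_n](\one).
\]
As $\|\bar f\|\le2\|f\|$, the first claim holds with $a_n:=4\Omega_n/\Z_n$.

For the time-uniform claim, interpolate between $J_0:=\eta_n(f)$ and
$J_n=\eta_n^N(f)$ by
\[
 J_p:=\frac{\eta_p^N(Q_{p,n}f)}{\eta_p^N(Q_{p,n}\one)},
 \qquad\text{so that}\qquad
 J_{p-1}=\frac{\Phi_p^N(Q_{p,n}f)}{\Phi_p^N(Q_{p,n}\one)}
 \qquad(1\le p\le n).
\]
The function
\[
 h_p:=\frac{Q_{p,n}(f-J_{p-1})}{\inf Q_{p,n}\one}
  =\frac{Q_{p,n}\one}{\inf Q_{p,n}\one}\,(P_{p,n}f-J_{p-1})
\]
is determined by the particles before time $p$, and $\Phi_p^N(h_p)=0$. Hence
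\[
 |J_p-J_{p-1}|\le|\eta_p^N(h_p)|=N^{-1/2}|V_p^N(h_p)|.
\]
Since $J_{p-1}$ is a weighted average of $P_{p,n}f$, we have
$\|h_p\|\le\rho_{p,n}\osc(P_{p,n}f)$. By (B1), $\bar\tau:=\sup_p\tau_p$ is
finite, so \eqref{eq:moment} gives
\begin{equation}\label{eq:general}
 \bigl\|[\eta_n^N-\eta_n](f)\bigr\|_r
  \le\frac{r\,\omega(\bar\tau)}{\sqrt N}\sum_{p=1}^n\rho_{p,n}\osc(P_{p,n}f).
\end{equation}
So far we have used only (A1), (B1) and the finiteness of the $\rho_{p,n}$. For
$f\in\B^\star(\bE_n)$, Lemma~\ref{lem:stability} bounds the sum by
$2k\|f\|/\delta^3$. We may therefore take $a:=2k\,\omega(\bar\tau)/\delta^3$.
\end{proof}

\subsection{The CLT}

\begin{lemma}\label{lem:variance}
Assume (A1) and (A2). For each $p$ and $f\in\B(\bE_p)$, we have
$\sigma_p^N(f)^2\to\sigma_p(f)^2$ in probability.
\end{lemma}

\begin{proof}
For $p=1$ the two sides are equal, so let $p>1$. Put $g:=T_pf$ and
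$D^N:=[K_p^N-K_p]g$. By \eqref{eq:poisson},
$f-\eta_p(f)=g-K_pg=(g-K_p^Ng)+D^N$. Applying $T_p^N$ gives
$T_p^Nf=g-\Phi_p^N(g)+T_p^ND^N$. Hence, by \eqref{eq:sigma},
\[
 \sigma_p^N(f)^2=2\cov_{\Phi_p^N}[f,g]-\var_{\Phi_p^N}[f]
   +2\cov_{\Phi_p^N}[f,T_p^ND^N].
\]
For each fixed bounded $\varphi$, Proposition~\ref{prop:slln} shows that
$\Phi_p^N(\varphi)=\eta_{p-1}^N(Q_p\varphi)/\eta_{p-1}^N(G_{p-1})$ tends to
$\eta_p(\varphi)$ almost surely. So the first two terms together tend to
$\sigma_p(f)^2$. The last term has modulus at most $4\tau_p\|f\|\,\|D^N\|$. By
(A2),
\[
 \|D^N\|\le\int\bigl|[\eta_{p-1}^N-\eta_{p-1}](\varphi)\bigr|\,
   \Gamma_p^{\eta_{p-1}}(g,d\varphi).
\]
By Tonelli's theorem and Proposition~\ref{prop:lr}, the right-hand side has
mean at most $a_{p-1}\bar\Gamma_p\|g\|/\sqrt N$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Fix deterministic functions $h_p\in\B(\bE_p)$ for $p\le n$, and put
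\[
 S^N:=\sum_{p=1}^nV_p^N(h_p),\qquad
 A^N:=\frac12\sum_{p=1}^n\sigma_p^N(h_p)^2,\qquad
 A:=\frac12\sum_{p=1}^n\sigma_p(h_p)^2 .
\]
Each $\sigma_p^N(h_p)^2$ is $\F_{p-1}^N$-measurable. Conditioning on
$\F_{n-1}^N,\dots,\F_0^N$ in turn and using \eqref{eq:cond}, we find
\[
 \E\bigl[e^{S^N-A^N}\bigr]=e^{O(N^{-1/2})}\to1 .
\]
The $A^N$ are bounded by a deterministic constant. So the same estimate for the
functions $2h_p$ shows that $\sup_N\|e^{S^N}\|_2<\infty$. By
Lemma~\ref{lem:variance} and bounded convergence,
\[
 \bigl|\E[e^{S^N-A}]-\E[e^{S^N-A^N}]\bigr|
  \le\|e^{S^N}\|_2\,\|e^{-A}-e^{-A^N}\|_2\to0 .
\]
Thus $\E[e^{S^N}]\to e^A$. Replacing each $h_p$ by $th_p$ gives
$\E[e^{tS^N}]\to e^{t^2A}$ for every real $t$. By Curtiss's theorem, $S^N$
converges in distribution to $\mathrm{N}(0,2A)$.

Now let $d=1$ and take $h_p:=\bar Q_{p,n}f$, so that $2A=\Sigma_n(f)$. Equation
\eqref{eq:linear} reads
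\[
 \frac{\sqrt N}{\Z_n}[\gamma_n^N-\gamma_n](f)
  =S^N+\sum_{p=1}^n\Bigl(\frac{\Z_p^N}{\Z_p}-1\Bigr)V_p^N(h_p).
\]
The last sum tends to zero in probability, by Proposition~\ref{prop:slln} and
\eqref{eq:moment}. This proves \eqref{eq:clt1}. Applying \eqref{eq:clt1} to
$\bar f$ and using \eqref{eq:ratio} with $\Z_n^N\to\Z_n$ proves
\eqref{eq:clt2}. The errors are linear in $f$ and $\Sigma_n$ is bilinear, so
the Cram\'er--Wold device extends both limits to every $d$.

Finally, \eqref{eq:clt2} and Fatou's lemma for convergence in distribution give
\begin{equation}\label{eq:fatou}
 \Sigma_n(\bar f^u,\bar f^u)
  \le\liminf_{N\to\infty}N\,\bigl\|[\eta_n^N-\eta_n](f^u)\bigr\|_2^2 .
\end{equation}
Under (B1)--(B4), Proposition~\ref{prop:lr} bounds the right-hand side by
$4a^2$ whenever $f^u\in\B^\star(\bE_n)$ and $\|f^u\|\le1$. The Cauchy--Schwarz
inequality gives the same bound for the off-diagonal entries.
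\end{proof}

\end{document}
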